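# Exponential networks have no bad local minima near the interpolation threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** A one-hidden-layer network needs about $m/d$ units to fit $m$ data points in dimension $d$. For non-polynomial activations and arbitrary labels, known guarantees that cover the whole loss surface require about $m$ units. We close this gap, up to a polylogarithmic factor, for the exponential activation and for Gaussian radial basis function networks. For Gaussian inputs with $2d\le m\le d^{4/3-\epsilon}$, we prove that width $C(m/d)\log^{12}(m/d)$ suffices with high probability, simultaneously for all labels and all smooth convex losses. At this width the network fits the data, every local minimum is global, and every sublevel set above the optimal value is connected. When $m$ is proportional to $d$, a constant number of units is enough. We use no regularizer and no bound on the weights.

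## 1 Introduction

Neural networks are trained by local search on a nonconvex loss. In experiments this often succeeds soon after the network becomes large enough to fit the data. The simplest explanation would be that, at this size, the loss surface contains no traps. For linear networks, every local minimum is indeed global (Baldi & Hornik, 1989; Kawaguchi, 2016).

Yun, Sra & Jadbabaie (2019) showed how easily nonlinearity destroys this property. ReLU-like networks have bad local minima on essentially every dataset that a linear model cannot fit, and many smooth activations have them on a three-point dataset. They concluded that the property is largely confined to linear networks, and asked how the size of a network affects the quality of its local minima.

Two sizes stand out. At width $m/d$, the number of parameters reaches the number of samples. At width $m$, the output layer can fit the data by itself. Existing global guarantees start at the second size. We prove that a standard nonlinear architecture already has a benign loss surface near the first.

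### 1.1 What is already known?

On the negative side, He et al. (2020) extend the construction of Yun et al. to deep piecewise linear networks. Ding et al. (2019) treat smooth activations, including the exponential. For generic inputs with $m>(d^2+3d)/2$, they find labels that produce bad local minima at arbitrarily large width. Population losses can also have bad minima (Safran & Shamir, 2018; Zimmermann et al., 2026).

At width about $m$, bad valleys disappear and sublevel sets become connected (Venturi et al., 2019; Li et al., 2018; Nguyen, 2021). These results still allow non-strict bad local minima. For ReLU networks on worst-case data, width $m-O(d)$ is necessary (Sharifnassab et al., 2020).

Results near width $m/d$ cover only part of the parameter space. Soudry & Carmon (2016) treat differentiable minima under dropout-like noise. Karhadkar et al. (2023) treat most activation regions, and Montanari & Zhong (2022) treat the linearization at a random initialization. Freeman & Bruna (2017) and Baturin (2026) obtain approximate connectivity under control of the weights.

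Global results at sublinear width are known for the quadratic activation (Soltanolkotabi et al., 2019; Du & Lee, 2018). Such networks represent only quadratic functions.

### 1.2 Contributions and overview

- **A benign surface at nearly minimal width.** Theorem 1 excludes bad local minima and bad valleys at width $(m/d)\,\mathrm{polylog}(m/d)$. To our knowledge, it is the first such result for a non-polynomial activation, arbitrary labels, $m\ge2d$ and width $o(m)$.
- **A nearly matching lower bound.** Proposition 3 shows that both interpolation and connectivity fail below width $(m-1)/(d+1)$.
- **A source of negative curvature.** Theorem 4 finds a descent direction that the units can follow jointly without changing the output to first order. It allows weights of any size and arbitrarily close units.

**Notation.** We write $[m]=\{1,\dots,m\}$, and $\mathbf 1_S$ for the indicator vector of $S$. The matrix $X\in\mathbb R^{d\times m}$ has columns $x_i$. For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the operator, Frobenius and nuclear norms. The letters $C$ and $\kappa$ denote positive absolute constants that may change from line to line. "With high probability" means with probability tending to one as $d\to\infty$.

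## 2 Exponential networks: all local minima are global

Consider a network of width $d_1$ and its empirical risk,
$$
\hat y_i=a_0+\sum_{j=1}^{d_1}a_j\,e^{w_j^Tx_i+b_j},\qquad \ell(\theta)=\ell_0(\hat Y).
$$
Here $\theta$ collects all weights and biases, and $\hat Y=(\hat y_i)\in\mathbb R^m$. The labels enter through $\ell_0$, as in the squared loss $\ell_0(\hat Y)=\frac12\|\hat Y-Y\|_2^2$.

### 2.1 Main results and discussion

**Theorem 1.** *There is an absolute constant $C$ with the following property. Fix $\epsilon>0$, let $\alpha=m/d$, and assume:*

- (C1.1) *The inputs are independent samples from a nondegenerate Gaussian on $\mathbb R^d$.*
- (C1.2) *$2d\le m\le d^{4/3-\epsilon}$.*
- (C1.3) *$d_1\ge C\alpha\log^{12}\alpha$.*

*With high probability, the following hold simultaneously for all such widths and all twice continuously differentiable $\ell_0:\mathbb R^m\to\mathbb R$.*

1. *Every vector in $\mathbb R^m$ is an output of the network.*
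2. *Every local minimum of $\ell$ satisfies $\nabla\ell_0(\hat Y)=0$. At any critical point with $\nabla\ell_0(\hat Y)\ne0$ and $a_1,\dots,a_{d_1}\ne0$, the Hessian has a negative eigenvalue.*
3. *If $\ell_0$ is convex, every nonempty set $\{\ell<\tau\}$ is path-connected.*

The event depends only on the inputs, so the labels may be chosen adversarially after seeing them. For convex $\ell_0$, Part 2 says that every local minimum is global. It follows that, for $\tau>\inf\ell$, the set $\{\ell\le\tau\}$ is the closure of $\{\ell<\tau\}$ and is connected too.

**Corollary 2.** *On the same event, for squared loss and any labels, every local minimum has zero loss. Any two minima are joined by paths of arbitrarily small loss. If $a_1,\dots,a_{d_1}$ are frozen at nonzero values, then from almost every initialization gradient flow is either unbounded or converges to a point of zero loss.*

*Proof.* Only the last claim needs an argument. Bounded trajectories of analytic gradient flows converge, by Łojasiewicz's theorem. Fact (∗) in Section 2.2 shows that critical points of positive loss are strict saddles. These attract a null set of initializations (see Bah et al., 2022). ∎

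**Remark: radial basis functions.** Theorem 1 also holds for units $a_je^{-\|x-z_j\|^2/2\sigma^2}$ with trained centers $z_j$ and any fixed bandwidth $\sigma$. Expanding the square turns them into exponential units, whose hidden biases are redundant. Output $i$ acquires a fixed positive factor, which we absorb into $\ell_0$. This also changes the fixed vector multiplying $a_0$, whose value plays no role in the proof.

The width in (C1.3) is optimal up to the logarithmic factor.

**Proposition 3.** *Suppose the inputs are distinct, $d_1\ge1$ and $d_1(d+1)+1<m$. Then almost no label vector can be fitted. Moreover, for some strongly convex quadratic $\ell_0$, the minimum of $\ell$ is zero but $\ell$ is bounded away from zero on a component of a sublevel set.*

*Proof.* Absorb $e^{b_j}$ into $a_j$. The set $\mathcal M$ of outputs is the image of a space of dimension less than $m$. It is definable in the real exponential field, which is o-minimal (Wilkie, 1996), so $\overline{\mathcal M}$ also has dimension less than $m$.

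Since $\overline{\mathcal M}$ is a symmetric cone spanning $\mathbb R^m$, it cannot be convex. Choose $Y,Y'\in\mathcal M$ whose midpoint lies outside $\overline{\mathcal M}$, and let $\Lambda$ be the line through them. Put $\ell_0(Z)=\|Z-Y\|_2^2+T\operatorname{dist}(Z,\Lambda)^2$.

For large $T$, no output with loss below $2\|Y'-Y\|_2^2$ lies on the hyperplane bisecting $Y$ and $Y'$. A component of that sublevel set containing a preimage of $Y'$ therefore has loss at least $\|Y'-Y\|_2^2/4$. ∎

### 2.2 Analysis of Theorem 1

An affine change of the inputs is a reparametrization of the network, so assume $x_i\sim\mathcal N(0,I_d)$.

A *tilt* of $r\in\mathbb R^m$ is a vector $c$ with entries $c_i=r_ie^{w^Tx_i+b}$ for some $(w,b)$. We call $c$ *balanced* if $Xc=0$ and $\mathbf 1^Tc=0$. Define
$$
H(c)=\frac1d\sum_{i=1}^m c_i\,x_ix_i^T .
$$
The following statement about the inputs is proved in Section 3.

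**Theorem 4.** *Under (C1.2), there is an integer $N\le C\alpha\log^{12}\alpha$ such that the following hold with high probability.*

*(a) For every $r\ne0$, all balanced tilts $c^1,\dots,c^N$ of $r$, and every $B\in\mathbb R^{m\times N}$, there are $v_1,\dots,v_N\in\mathbb R^d$ with*
$$
\sum_jB_{ij}\,x_i^Tv_j=0\quad(i\in[m]),\qquad \sum_jv_j^TH(c^j)v_j<0. \tag{1}
$$

*(b) Every nonzero balanced vector has more than $m/N+1$ negative entries.*

We deduce Theorem 1 for $d_1\ge8N$ in four steps.

**Step 1: Critical points.** Let $r=\nabla\ell_0(\hat Y)\ne0$. We claim:

> (∗) If $N$ units have nonzero output weights of one sign, and the gradient in their parameters $(w_j,b_j)$ vanishes, then the Hessian in those parameters has a negative eigenvalue.

Set $B_{ij}=a_je^{w_j^Tx_i+b_j}$ and $c^j_i=r_iB_{ij}$. The $c^j$ are all tilts of $r$, or all tilts of $-r$, and stationarity says that they are balanced. Move each $w_j$ in the direction $v_j$ from (1). The first derivative of $\hat Y$ vanishes, so the second derivative of $\ell$ is $d\sum_jv_j^TH(c^j)v_j<0$.

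This proves Part 2 when no $a_j$ vanishes. If $a_j=0$ at a local minimum, small changes of $w_j$ give further local minima. Stationarity in $a_j$ then gives $\sum_ir_ie^{w^Tx_i}=0$ on an open set of $w$. Exponentials with distinct exponents are linearly independent, so $r=0$.

**Step 2: Interpolation.** Let $F$ be the output of $N$ units with $a_j=1$, and choose a point where its Jacobian has maximal rank. Suppose some $r\ne0$ is orthogonal to the range of the Jacobian. As in Step 1, Theorem 4 gives a kernel vector $v$ with $r^TD^2F(v,v)<0$.

By the constant rank theorem, $v$ is tangent to a curve on which $F$ is constant. Differentiating twice shows that $D^2F(v,v)$ lies in the range of the Jacobian, a contradiction.

The image of $F$ therefore contains a ball. By taking differences and rescaling, $2N$ units produce every vector. This proves Part 1.

**Step 3: Switching off a unit.** Suppose $2N$ units have nonzero output weights of one sign, say positive. We show that one of these weights can be driven to zero along a path on which the output changes arbitrarily little. All other units stay fixed.

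We first add the limits of units whose weights diverge. Let $\mathcal E=\{(e^{w^Tx_i+b})_{i\in[m]}\}$, a homeomorphic image of $\mathbb R^{d+1}$. The moment map $\phi\mapsto(X\phi,\mathbf 1^T\phi)$ is a homeomorphism from $\overline{\mathcal E}$ onto the convex cone generated by the vectors $(x_i,1)$, and it takes $\mathcal E$ onto the interior. This is the classical completion of a finite exponential family (Barndorff-Nielsen, 1978, Chapter 9).

In particular, a nonnegative vector belongs to $\overline{\mathcal E}$ whenever no other nonnegative vector has the same moments. This has two consequences.

- By Theorem 4(b), $\overline{\mathcal E}$ contains every nonnegative vector with at most $m/N+1$ nonzero entries.
- If $\phi\in\overline{\mathcal E}\setminus\mathcal E$, then $\overline{\mathcal E}$ contains every nonnegative vector supported within the support of $\phi$. Indeed, that support lies in a proper face of the cone, and almost surely the generators of each proper face are linearly independent.

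Write the contributions of our units as $(\phi_1,\dots,\phi_{2N})\in\overline{\mathcal E}^{\,2N}$. Let $u$ be their initial sum and put $r=\sum_j\phi_j-u$. Given $\delta>0$, let $\Omega$ be the component of $\{\|r\|_2<\delta\}$ containing the initial point. It is relatively open and path-connected, with compact closure.

Minimize $\|r\|_2^2+\eta\|\phi_1\|_1$ over $\overline\Omega$. For small $\eta>0$, the initial value is below $\delta^2$, so a minimizer lies in $\Omega$. We claim that it has $\phi_1=0$.

Otherwise, stationarity under rescaling of $\phi_1$ gives $r^T\phi_1<0$, so $r_{i_0}<0$ for some $i_0$. By (∗), fewer than $N$ of the other units lie in $\mathcal E$. Hence at least $N$ of them lie in $\overline{\mathcal E}\setminus\mathcal E$.

At each data point, transfer all the mass of these boundary units to one of them that is already positive there. This is a path in $\Omega$ with constant objective, and it makes their supports disjoint. One of them now has support of size at most $m/N$. Adding a little mass to it at $i_0$ lowers the objective, a contradiction.

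Take a path in $\Omega$ from the initial point to the minimizer. In moment coordinates, shrink the path slightly toward the initial point. The resulting path lies in $\Omega\cap\mathcal E^{2N}$, so it is realized by finite weights, and it ends with $\|\phi_1\|_2<\delta$. Finally, send $a_1$ to zero.

**Step 4: Connecting two points.** Let $\theta,\theta'\in\{\ell<\tau\}$. Repeating Step 3 inside this set, we may assume each has fewer than $4N$ units with nonzero output weight. Choose disjoint sets $I$ and $I'$, each of size $2N$, of units switched off in $\theta$ and $\theta'$ respectively.

Changing the incoming weights of a switched-off unit leaves the output fixed. Moving $(a_0,\dots,a_{d_1})$ along a segment moves the output along a segment. By Step 2, we can thus move from $\theta$, at constant output, to a network using only $I$. Do the same for $\theta'$ and $I'$.

Now make the two hidden layers equal by moving switched-off units, and interpolate the output layers. Convexity keeps the loss below $\tau$. This proves Part 3. ∎

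## 3 Negative curvature: proof of Theorem 4

For balanced $c$, the matrix $H(c)$ is nearly traceless, which forces negative eigenvalues. Panigrahy et al. (2018) used this principle, familiar from Earnshaw's theorem, for population losses. Counting those eigenvalues one unit at a time gives a width of about $\alpha^2$.

To reach about $\alpha$, we show that a unit with few negative eigenvalues has large negative entries on a small set of data points. These sets must overlap heavily across units, and the overlap lets the units move jointly.

### 3.1 Four properties of Gaussian inputs

We may add independent inputs, giving them zero entries in $r$ and zero rows in $B$. So assume that $\alpha=m/d$ is an integer larger than a sufficiently large absolute constant. Set
$$
L=\log\alpha,\qquad N=\lceil\alpha L^{12}\rceil,\qquad s=\lfloor d/L^2\rfloor,\qquad \nu_i=\|x_i\|_2^2/d .
$$
By (C1.2), $\alpha^3(\log d)^p=o(d)$ for every fixed $p$.

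Split a vector as $c=\hat c+\check c$, where $\hat c_i=c_i/(1+|c_i|)$. Call $c$ *normalized* if $c^T\hat c=d$. Every nonzero vector has a normalized positive multiple. A normalized balanced vector satisfies
$$
\|\check c\|_1=d,\qquad \|\hat c\|_\infty\le1,\qquad \|\hat c\|_2^2\le d,\qquad |\mathbf 1^T\hat c|\le d. \tag{2}
$$
Since $|\check c_i|\ge|c_i|/2$ when $|c_i|\ge1$, it has at most $2d/t$ entries of magnitude at least $t$, for each $t\ge1$.

Each of the following lemmas holds with high probability, simultaneously for all the objects it mentions. The proofs are in the appendix.

**Lemma 5.**

*(a) $\|X\|\le3\sqrt m$, each $\nu_i\in[0.9,1.1]$, and $\|\nu-\mathbf 1\|_2\le C\sqrt\alpha$.*

*(b) $\|H(\mathbf 1_S)\|\le2$ whenever $|S|\le s$. For all $f$,*
$$
\|Xf\|_2\le\sqrt{2d}\Big(\|f\|_2+\frac{\|f\|_1}{\sqrt s}\Big),\qquad \|H(f)\|\le2\Big(\|f\|_\infty+\frac{\|f\|_1}s\Big).
$$
*If $Xf=0$, then $\|f\|_2\le3\|f\|_1/\sqrt s$.*

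*(c) For all $f,g$,*
$$
\langle H(f),H(g)\rangle=\sum_i\nu_i^2f_ig_i+\frac{\operatorname{tr}H(f)\operatorname{tr}H(g)}d+O\big(\sqrt{\alpha/d}\,\|f\|_2\|g\|_2\big).
$$

*(d) If $\|f\|_\infty\le1$, $\|f\|_2^2\le d$ and $|\mathbf 1^Tf|\le d$, then $H(f)=H'+H''$ for symmetric matrices with $\|H'\|\le C$ and $\|H''\|_F\le C\alpha$.*

**Lemma 6.** *For every $r$ there is a subspace $E\subset\mathbb R^d$ of dimension at most $2\alpha$ such that every normalized balanced tilt $c$ of $r$ satisfies $\operatorname{dist}(X\hat c,E)\le dL^4$.*

**Lemma 7.** *Let $Q=\lceil\alpha L^2\rceil$. For $j\in[Q]$, let $f^j$ be supported on a set $T_j$ of size at most $s$, with $\|f^j\|_2\le\sqrt\alpha$. Suppose its restriction to $T_j\setminus\bigcup_{l<j}T_l$ has norm at least one. Then for every subspace $E$ of dimension at most $2\alpha$, some $j$ satisfies $\operatorname{dist}(Xf^j,E)>\sqrt d/4$.*

**Lemma 8.** *Let $n\le N$ and $k\ge d/(\alpha L^5)$. Let $S_1,\dots,S_n$ be $k$-element subsets of $S\subset[m]$, and put $G=\bigoplus_jH(\mathbf 1_{S_j})$. Let $K\subset(\mathbb R^d)^n$ be defined by the equations $\sum_jB_{ij}x_i^Tv_j=0$ for $i\notin S$, with $B$ arbitrary, together with any collection of equations $x_i^Tv_j=0$ with $i\notin S$. If $\operatorname{codim}K\le nd/32$, then the projection $\Pi$ onto $K^\perp$ satisfies $\operatorname{tr}(\Pi G)\le nk/4$.*

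### 3.2 Analysis of Theorem 4

For part (b), let a nonzero balanced $c$ have $q$ negative entries. Lemma 5(b) gives
$$
\|c\|_1\le2\sqrt q\,\|c\|_2\le6\sqrt{q/s}\,\|c\|_1 .
$$
Thus $q\ge s/36>m/N+1$.

For part (a), we may normalize every $c^j$, because $B$ is arbitrary and the $v_j$ can be rescaled. We may also discard units by setting $v_j=0$.

Suppose at least $N/2$ of the matrices $H(c^j)$ have more than $2m/N$ negative eigenvalues. Then the form in (1) is negative definite on a subspace of dimension greater than $m$. That subspace contains a nonzero solution of the $m$ equations, and we are done.

Otherwise, keep at least $N/2$ units having at most $2m/N\le2d/L^{12}$ negative eigenvalues each.

**Step 1: Each remaining unit has large negative entries.** Let $c$ be its tilt. By (2), $\|c\|_1\le2d\sqrt\alpha$. Lemma 5(a)–(c) then gives
$$
\|c\|_2\le7L\sqrt{\alpha d},\qquad |\operatorname{tr}H(c)|=|(\nu-\mathbf 1)^Tc|=o(d),\qquad \|H(c)\|_F\le CL\sqrt{\alpha d}.
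$$
Also $|\operatorname{tr}H(\hat c)|\le2d$. The terms $c_i\hat c_i$ are nonnegative and sum to $d$, so Lemma 5(c) and (d) yield
$$
d/2\le\langle H(\hat c),H(c)\rangle\le C\|H(c)\|_*+CL\alpha^{3/2}\sqrt d .
$$
The last term is $o(d)$, and so is the trace of $H(c)$. Hence the projection $P$ onto the negative eigenspace satisfies $-\langle P,H(c)\rangle\ge\kappa d$.

Let $c'$ retain the entries of $c$ with magnitude at most $L^{11}$. Then $\|c'\|_2^2\le2L^{11}d$ and $\|c-c'\|_1\le2d$, so $|\operatorname{tr}H(c')|\le3d$. By Lemma 5(c),
$$
|\langle P,H(c')\rangle|\le\sqrt{\operatorname{rank}P}\;\|H(c')\|_F\le Cd/\sqrt L .
$$
Since $0\le x_i^TPx_i/d\le1.1$, the entries below $-L^{11}$ must have total magnitude at least $\kappa d$. Those of magnitude above $\alpha L^3$ contribute at most $\|c\|_2^2/(\alpha L^3)\le49d/L$.

There are at most $2L$ scales $t=2^lL^{11}$ in $[L^{11},\alpha L^3]$. For one of them,
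$$
\#\{i:c_i\le-t\}\ge\frac{\kappa d}{tL}\ge2k,\qquad k:=\Big\lceil\frac d{tL^2}\Big\rceil. \tag{3}
$$
Keep $n\ge N/(4L)\ge\alpha L^{10}$ units that share the same $t$. Note that $d/(\alpha L^5)\le k\le s$.

**Step 2: These entries occur at shared data points.** Let $T_j=\{i:|c^j_i|>t/L^3\}$, and let $f^j$ be the restriction of $\check c^j$ to $T_j$. Then
$$
|T_j|\le2dL^3/t\le\min\{s,\,2L^5k\}.
$$
The remainder $\check c^j-f^j$ has $\ell_1$ norm at most $d$ and $\ell_\infty$ norm at most $t/L^3$.

Balance gives $X\check c^j=-X\hat c^j$. Lemma 6, Lemma 5(b) and $t\ge L^{11}$ therefore give a single subspace $E$, of dimension at most $2\alpha$, with
$$
\operatorname{dist}(Xf^j,E)\le dL^4+Cd\big(\sqrt{t/L^3}+L\big)\le Cd\sqrt{t/L^3}\qquad\text{for all }j. \tag{4}
$$

Scan the units in order. Select unit $j$ if at least $k$ of its indices with $c^j_i\le-t$ lie outside the sets $T_l$ of the previously selected units.

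For a selected unit, the restriction of $f^j$ to these new indices has norm at least $t\sqrt k/2\ge\zeta:=\sqrt{td}/(2L)$. Also $\|f^j\|_2\le\|c^j\|_2\le\zeta\sqrt\alpha$. The right side of (4) is at most $C\zeta\sqrt{d/L}<\zeta\sqrt d/4$. Lemma 7, applied to the vectors $f^j/\zeta$, shows that fewer than $Q$ units are selected.

Let $S$ consist of the indices with $r_i<0$ that lie in some selected $T_l$. Then
$$
|S|\le2\alpha L^7k\le2nk/L^3. \tag{5}
$$
By (3), every unit, selected or not, has a $k$-element set $S_j\subset S$ on which $c^j_i\le-t$.

**Step 3: Shared points give a descent direction.** Let $K$ be defined by the equations in (1) with $i\notin S$, together with
$$
x_i^Tv_j=0\qquad\text{whenever }i\in T_j\text{ and }r_i>0 .
$$
These last indices also lie outside $S$. The codimension of $K$ is at most $m+ns\le nd/32$, so Lemma 8 applies.

The matrix $G$ has rank at most $nk$, norm at most $2$, and trace at least $0.9nk$. By Lemma 8, its compression to $K$ has trace at least $nk/2$. That compression therefore has at least $nk/8$ eigenvalues of size at least $1/4$. Let $V\subset K$ be the span of the corresponding eigenvectors.

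Write $H(\hat c^j)=H_j'+H_j''$ as in Lemma 5(d). Each $H_j''$ has at most $C\alpha^2$ eigenvalues above one. Require $v_j$ to be orthogonal to their eigenvectors, and impose the equations in (1) with $i\in S$. By (5) and $\alpha^2=o(k)$, these are fewer than $nk/8$ conditions. Some nonzero $v\in V$ satisfies them all.

Decompose $c^j=f^j+(\check c^j-f^j)+\hat c^j$. The positive entries of $f^j$ contribute nothing to the form, because $v\in K$. Its entries on $S_j$ are at most $-t/2$. Bounding the other two parts by Lemma 5(b) and (d), we get
$$
\sum_jv_j^TH(c^j)v_j\le-\frac t2\,v^TGv+\Big(\frac{2t}{L^3}+\frac{2d}s+C\Big)\|v\|_2^2\le\Big(-\frac t8+\frac{3t}{L^3}\Big)\|v\|_2^2<0 .
$$
This proves (1). ∎

## 4 Discussion and future work

For exponential networks on Gaussian inputs, the width needed for a benign loss surface agrees with the width needed to fit the data, up to a polylogarithmic factor. The ReLU-like networks of Yun et al. (2019) have bad local minima on the same inputs at every width of at least two. The effect of size therefore depends strongly on the activation.

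The theorem is asymptotic and concerns scalar outputs. We have not optimized its constants or the power of the logarithm. Some upper bound on $m$ is necessary: by Ding et al. (2019), the exponent $4/3$ cannot be raised beyond $2$. We do not settle the intermediate range. We also leave open whether gradient flow, from a set of initializations of positive measure, can diverge while its loss stays bounded away from zero.

## A1 Tools

We use standard Gaussian concentration, singular value and covering estimates (Vershynin, 2018). Nets are always chosen inside the set being covered. We also use three specific results.

**Sign patterns** (Warren, 1968; Pollack & Roy, 1993). A family of $M\ge D$ polynomials of degree at most $p$ in $D$ variables has at most $(CpM/D)^D$ sign patterns in $\{-,0,+\}^M$.

**Relative Vapnik–Chervonenkis bound** (Boucheron et al., 2005, Theorem 5.1). Suppose a class of sets cuts out at most $\mathcal S$ subsets of any $2m$ points. With probability at least $1-\delta$, every set $D$ in the class contains at most $2m\,\mathbb P(D)+4\log(4\mathcal S/\delta)$ of $m$ independent samples.

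**A kernel estimate** (Bandeira et al., 2024, Lemma 2.1). Let $\omega_i$ be independent uniform unit vectors and $\Theta_{il}=(\omega_i^T\omega_l)^2$. For $d\le m\le d^2$, with high probability,
$$
\big\|\Theta-(1-1/d)I-\mathbf 1\mathbf 1^T/d\big\|\le C\sqrt m/d .
$$

## A2 Proof of Lemma 5

Part (a) follows from standard Gaussian and chi-squared estimates. Part (c) is the kernel estimate with $\omega_i=x_i/\|x_i\|_2$, since $H(f)=\sum_i\nu_if_i\omega_i\omega_i^T$.

Part (b) is the usual restricted isometry argument from compressed sensing. There are at most $e^{2d/L}$ sets of $s$ columns. By a union bound, all the corresponding submatrices have singular values in $[\sqrt{d/2},\sqrt{2d}]$.

Sort the entries of $f$ by decreasing magnitude and split them into blocks $f_{(1)},f_{(2)},\dots$ of size $s$. Then
$$
\sum_{l\ge2}\|f_{(l)}\|_\infty\le\|f\|_1/s,\qquad \sum_{l\ge2}\|f_{(l)}\|_2\le\|f\|_1/\sqrt s .
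$$
The upper bounds follow by summing over blocks. If $Xf=0$, then $\|f_{(1)}\|_2\le2\sum_{l\ge2}\|f_{(l)}\|_2$, which gives the last bound.

For part (d), first fix $f$. Bernstein's inequality and a net of the unit sphere show that the event
$$
\{\|H(f)\|\le C,\ \|X\|\le3\sqrt m\}
$$
has probability at least $1/2$. By Gaussian isoperimetry, with probability at least $1-e^{-4m}$, the matrix $X$ is within Frobenius distance $3\sqrt m$ of some $X'$ in this event. Replacing $X$ by $X'$ changes $H(f)$ by at most $(18m+9m)/d=27\alpha$ in Frobenius norm. This gives the decomposition.

The admissible vectors $f$ form the unit ball of a norm on $\mathbb R^m$. Take a union bound over a $1/2$-net of size at most $5^m$. Every admissible $f$ equals $\sum_{l\ge0}2^{-l}f_l$ with $f_l$ in the net, so the decomposition extends to it. ∎

## A3 Proof of Lemma 6

Suppose the conclusion fails for some $r$. We can then successively choose normalized balanced tilts $c^1,\dots,c^\alpha$, with parameters $(w_j,b_j)$, and unit vectors $\lambda_j$ such that
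$$
\lambda_j\perp w_l,\lambda_l\quad(l<j),\qquad \lambda_j^TX\hat c^j>dL^4. \tag{A.1}
$$
Join $j$ and $l$ if their parameters are within distance $\alpha^4$. Call the resulting components *clusters*; each has diameter at most $\alpha^5$. For a cluster $J$, let
$$
A_J=\{i:\ 1/\alpha\le|c^j_i|\le\alpha\text{ for some }j\in J\}.
$$
We prove that with high probability, for all such configurations,
$$
\sum_J|A_J|\le CmL^2, \tag{A.2}
$$
$$
\sum_{j\in J}\lambda_j^TX\hat c^j\le CL^{3/2}\big(|J|d+|A_J|\big)\quad\text{for every }J. \tag{A.3}
$$
Summing (A.3) and using (A.1) and (A.2) gives $mL^4\le CmL^{7/2}$. This is false for large $L$, which proves the lemma.

### A3.1 Proof of (A.2)

Take any $q\le\alpha$ parameter vectors and any set of pairs $(j,l)$ at distance greater than $\alpha^4$. Let $D$ be the union, over these pairs, of the slabs
$$
\{x:\ |(w_j-w_l)^Tx+b_j-b_l|\le2L\}.
$$
Each slab has Gaussian measure at most $CL/\alpha^4$, so $\mathbb P(D)\le1/\alpha$.

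On $2m$ points, membership in $D$ is determined by the chosen pairs and the signs of at most $4mq^2$ affine functions of $q(d+1)$ variables. The class therefore cuts out at most $e^{CqdL}$ subsets. By the relative Vapnik–Chervonenkis bound, with high probability every such $D$ contains at most $CqdL$ inputs.

Let $\mu_i$ count the clusters $J$ with $i\in A_J$. Fix an integer $\mu\ge2$, and keep each cluster independently with probability $1/\mu$. The expected number of units kept is $\alpha/\mu$.

If $\mu_i\ge\mu$, then with probability at least $1/4$, two of the clusters counted by $\mu_i$ are kept. In that case $x_i$ lies in the set $D$ formed from pairs of kept units in different clusters. Taking expectations gives
$$
\#\{i:\mu_i\ge\mu\}\le CmL/\mu .
$$
Sum over $2\le\mu\le\alpha$, and add $m$ for $\mu=1$, to obtain (A.2).

### A3.2 A one-dimensional inequality

Let $\chi(u)=e^u/(1+e^u)$, $R=4\sqrt L$ and $\gamma=1/(32R)$. For real $a,\beta$ and $g\sim\mathcal N(0,1)$, write $\chi=\chi(a+\beta g)$. Let $\bar\beta=\beta$ if $|\beta|\le2R$, and $\bar\beta=0$ otherwise. We claim that, for either sign,
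$$
\xi=\pm\gamma(g-\bar\beta)\chi-\chi^2/4\qquad\text{satisfies}\qquad \mathbb Ee^\xi\le1+1/\alpha. \tag{A.4}
$$

Gaussian integration by parts gives $\mathbb E[g\chi]=\beta\,\mathbb E[\chi-\chi^2]$. If $|\beta|\le2R$, this yields $|\mathbb E[(g-\bar\beta)\chi]|\le2R\,\mathbb E\chi^2$. If $|\beta|>2R$, it yields
$$
|\mathbb E[g\chi]|\le R\,\mathbb E\chi+\alpha^{-2}\le R\,\mathbb E\chi^2+\tfrac12|\mathbb E[g\chi]|+\alpha^{-2}.
$$
In both cases $\mathbb E\xi\le-\frac3{16}\mathbb E\chi^2+\alpha^{-2}$.

When $|g|\le R$, we have $|\xi|\le\frac{11}{32}\chi$, so $e^\xi\le1+\xi+\chi^2/8$. Since $|\xi|\le1+|g|$ always, the event $|g|>R$ adds at most $\alpha^{-2}$ to the expectation. This proves (A.4).

### A3.3 Proof of (A.3)

Number the units of $J$ as $1,\dots,q$ in their original order, and write $A=A_J$. Replace $r$ by $c^1$ and subtract $(w_1,b_1)$ from all their parameters. The orthogonality in (A.1) is preserved, and now $\|(w_j,b_j)\|_2\le\alpha^5$.

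On $A$, write $r_i=\sigma_ie^{\rho_i}$ with $\sigma_i=\pm1$. Then $|\rho_i|\le L+\max_j|w_j^Tx_i+b_j|$, so Lemma 5(a) gives $\|\rho\|_2\le\alpha^6\sqrt m$. The restriction of $\hat c^j$ to $A$, extended by zero, is
$$
u^j_i=\sigma_i\,\chi(\rho_i+w_j^Tx_i+b_j)\qquad(i\in A).
$$
For any parameters obeying these norm and orthogonality conditions, define $u^j$ by this formula and set
$$
\Gamma=\sum_{j=1}^q\Big(\gamma\,\lambda_j^TXu^j-\tfrac1{16}|\mathbf 1^Tu^j|-\tfrac14\|u^j\|_2^2\Big).
$$

First fix the parameters, independently of $X$, and put $\beta_j=\lambda_j^Tw_j$. Since $\gamma|\bar\beta_j|\le1/16$, we have $\Gamma\le\sum_{i\in A}\sum_j\xi_{ij}$, where
$$
\xi_{ij}=\gamma(\lambda_j^Tx_i-\bar\beta_j)u^j_i-(u^j_i)^2/4 .
$$
Conditionally on the component of $x_i$ orthogonal to $\lambda_j$, the variable $\xi_{ij}$ has the form (A.4). By (A.1), that component determines every $\xi_{il}$ with $l<j$. Integrating in the order $j=q,\dots,1$, and using independence across $i$, gives
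$$
\mathbb Ee^\Gamma\le(1+1/\alpha)^{qm}\le e^{qd}.
$$

Now take an $\alpha^{-2}$-net of the admissible tuples $\big((w_j,b_j,\lambda_j)_j,\ \rho/\sqrt m\big)$. For given $q$ and $|A|$, there are at most $e^{CL(qd+|A|)}$ choices of net point, signs and set $A$. Since $\chi$ is 1-Lipschitz and $\|X\|\le3\sqrt m$, passing to the net changes each $u^j$ by at most $5\sqrt m/\alpha^2$ in norm. It therefore changes $\Gamma$ by at most $qd$.

Markov's inequality and a union bound show that, with high probability,
$$
\Gamma\le CL(qd+|A|)
$$
for all admissible parameters.

For the actual tilts, the part of $\hat c^j$ outside $A$ has squared norm at most $m/\alpha^2+2d/\alpha=3d/\alpha$. Together with (2), this gives
$$
\|u^j\|_2^2\le d,\qquad |\mathbf 1^Tu^j|\le3d,\qquad \|X(\hat c^j-u^j)\|_2\le6d .
$$
Substituting into the bound on $\Gamma$ and dividing by $\gamma$ proves (A.3). ∎

## A4 Proof of Lemma 7

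Fix $E$, the sets $T_j$ and the vectors $f^j$. Condition on the columns indexed by $T_1,\dots,T_{j-1}$. The projection of $Xf^j$ onto $E^\perp$ is then Gaussian, with covariance at least the identity, in dimension at least $d-2\alpha$. Its norm is at most $\sqrt d/2$ with probability at most $e^{-\kappa d}$. All $Q$ distances are therefore this small with probability at most $e^{-\kappa Qd}$.

Take $\alpha^{-2}$-nets for the admissible $f^j$, and for the projection onto $E$ in operator norm. Including the supports, the number of choices is at most
$$
\exp\big(C(QsL+\alpha dL)\big)\le\exp(CQd/L).
$$
For large $L$, a union bound applies. Passing to the nets changes each distance by at most $3\sqrt m(1+\sqrt\alpha)\alpha^{-2}<\sqrt d/4$. ∎

## A5 Proof of Lemma 8

The projection $\Pi$ need not be continuous in $B$, so we cover the set of projections directly.

Fix $n$, $k$, $S$, the sets $S_j$ and the additional equations. Also fix which of the defining equations form a basis. There are $e^{O(mn)}$ such choices for each $n$. Condition on the inputs outside $S$.

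Let $A$ have the coefficient vectors of the basis equations as columns, so that $\Pi=A(A^TA)^{-1}A^T$. Its entries are rational functions of the $mn$ entries of $B$. They have a common positive denominator, and all degrees are at most $2nd$.

Compare each entry with every multiple of $1/(10nd)$ in $[-1,1]$. By the sign pattern bound, there are $e^{O(mn\log d)}$ possible outcomes. Choose one admissible projection for each outcome that occurs. Every admissible $\Pi$ is within operator distance $1/10$ of a representative, and the representatives do not depend on the inputs in $S$.

For a representative $\Pi$ with diagonal blocks $\Pi_{jj}$, put $M_i=\sum_{j:\,i\in S_j}\Pi_{jj}$. Then
$$
\operatorname{tr}(\Pi G)=\frac1d\sum_{i\in S}x_i^TM_ix_i,\qquad 0\preceq M_i\preceq nI,\qquad \sum_i\operatorname{tr}M_i=k\operatorname{tr}\Pi\le\frac{knd}{32}.
$$
The Gaussian moment formula gives $\mathbb E\exp(x_i^TM_ix_i/4n)\le\exp(\operatorname{tr}M_i/2n)$. Hence
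$$
\mathbb P\big(\operatorname{tr}(\Pi G)>nk/8\big)\le e^{-kd/64}.
$$

We have $kd\ge d^2/(\alpha L^5)$ and $mn\log d\le C\alpha^2L^{12}d\log d$. By (C1.2), the second quantity is $o(kd)$, so a union bound covers all choices and representatives.

Finally, $\operatorname{tr}G\le1.1nk$. Every admissible $\Pi$ therefore satisfies $\operatorname{tr}(\Pi G)\le nk/8+0.11nk<nk/4$. ∎
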